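# Provable Adaptive Automata Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive automata learning uses an old model of a system to relearn the system after a small change. Existing methods save queries in experiments, but their general guarantees are no better than the quadratic cost of learning from scratch. We study an $n$-state automaton that differs from a known reference in $K$ unknown places. For $2\le K\le n$, and for alphabets and hypotheses of polynomial size, we show that the randomized complexity of relearning it is $\Theta(Kn)$ membership and equivalence queries. The optimal learner takes time exponential in $K$. We also give a polynomial-time learner that uses $\tilde O(K^{2/3}n^{5/3})$ queries for $K$ up to roughly $\sqrt n$. Both learners loosely resemble optimistic imagination, a mechanism introduced to find changing transitions in hierarchical meta-reinforcement learning, but work in a setting in which states are never observed.

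## 1 Introduction

Active automata learning infers a finite-state model of a black box from membership and equivalence queries (Angluin, 1987). With $n$ states, $k$ letters and counterexamples of length at most $m$, the standard guarantee is $O(kn^2+n\log m)$ queries (Rivest & Schapire, 1993). In applications, the black box is often a new version of a system that has already been learned. Adaptive automata learning (Groce et al., 2002) therefore gives the learner the old model as a *reference*.

Many adaptive learners have since been proposed, and they perform well on mutated automata and evolving software (Damasceno et al., 2019; Ferreira et al., 2022; Kruger et al., 2024). Their analyses, however, do not explain the savings. To our knowledge, no subquadratic worst-case bound was known even when only two transitions have changed. The difficulty is that states are hidden. One redirected transition can change the state reached by almost every word, and a counterexample does not say where its run left the reference.

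In this work, we determine how many queries a nearby reference saves. We take our view of the changes from Chua et al. (2021), who study Markov decision processes that differ only at a few unknown state-action pairs, called exits. Their learner uses *optimistic imagination* to build an imagined model from dynamics borrowed across tasks. A gap between this model and the real task then directs it to something that was wrongly borrowed. Our learners for automata have a loosely similar structure.

We make three contributions.

1. **An optimal query bound.** We give a learner that uses $O(Kn(1+\log k/\log n))$ queries in expectation, however long the counterexamples are. Its hypotheses have fewer than $2n$ states. It runs in time $(kn)^{O(K)}\mathrm{poly}(m)$.

2. **A tractable subquadratic algorithm.** For $K=O(\sqrt{n/\log(kn)})$, we give a learner that runs in time $\mathrm{poly}(n,k,m)$ and uses $\tilde O(K^{2/3}n^{5/3})$ queries in expectation. The alphabet size enters the query bound only through a logarithm.

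3. **A matching lower bound.** For $2\le K\le n$, every randomized learner with polynomial-size hypotheses needs $\Omega(Kn)$ queries. In particular, two changed transitions already cost $\Omega(n)$ queries.

The first and third results settle the query complexity when $k\le\mathrm{poly}(n)$. We do not know whether the optimal rate is attainable in time polynomial in $K$.

## 2 Related Work

Most adaptive learners reuse access words and separating words from the reference (Groce et al., 2002; Damasceno et al., 2019). Ferreira et al. (2022) reuse a classification tree and evaluate it on automata with a fixed number of random mutations. Closest to our problem is the $AL^\#$ algorithm of Kruger et al. (2024) for Mealy machines. With an $o$-state reference, it uses $O(kn^2+kno+no^2+n\log m)$ output queries. It has further guarantees when the reference matches the target exactly, up to the initial state or additional inputs. Its general bound does not decrease as the target approaches the reference.

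Theory revision asks for query bounds that are polynomial in the number of edits and polylogarithmic in the size of the domain. Such bounds exist for several classes of Boolean formulas (Goldsmith et al., 2004). Our lower bound rules them out for automata. Lower bounds for learning automata without a reference appear in Balcázar et al. (1994) and Kruger et al. (2023).

The generic approach to a finite class combines halving (Littlestone, 1988) with certificates (Hegedűs, 1995; Hellerstein et al., 1996; Chase & Freitag, 2020). The usual certificates for automata have quadratic size, so this approach gives $O(Kn^2\log(kn))$ queries here. Our first learner refines it by sampling from a certificate and by extracting $\Omega(\log n)$ bits from each error found.

Our second learner uses the counterexample analysis of Rivest & Schapire (1993), Winnow-style updates (Littlestone, 1988), and predictors that may abstain (Freund et al., 1997). It linearizes a tree in depth-first order, as Herbster et al. (2008) do for graph prediction. Our lower bound uses uninformative counterexamples in the spirit of Angluin (1990), a fooling-set argument (Birget, 1992), and the iterated cubing map of Albrecht et al. (2016).

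## 3 Notation

Let $\Sigma$ be an alphabet of size $k$, and let $\varepsilon$ be the empty word. A deterministic finite automaton (DFA) is a tuple $A=(Q,\Sigma,\delta,q_0,F)$. We extend $\delta$ to words and write $n=|Q|$, assuming $n\ge4$.

For the target $A$, we write $\mathrm{st}(w)=\delta(q_0,w)$ and $L(w)=\mathbf 1[\mathrm{st}(w)\in F]$. We repeatedly use the fact that
$$L(uv)\ne L(u'v)\quad\Longrightarrow\quad \mathrm{st}(u)\ne\mathrm{st}(u').\tag{1}$$
The number $m\ge2$ bounds the length of counterexamples, and $\tilde O$ hides factors logarithmic in $n$, $k$ and $m$.

## 4 Setting

The learner knows a reference $A_0=(Q,\Sigma,\delta_0,q_0,F_0)$ and an integer $K\ge1$.

**Definition 1 (Revision).** The *exits* of $A=(Q,\Sigma,\delta,q_0,F)$ are the pairs in
$$X=\{(q,a):\delta(q,a)\ne\delta_0(q,a)\}.$$
We call $A$ a *$K$-revision* of $A_0$ if $|X|+|F\triangle F_0|\le K$.

The target is an unknown $K$-revision. We do not assume that either automaton is minimal or connected.

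**Example 1 (Shortened cycle).** Let $A_0$ count its input length modulo $n$, and redirect one transition so that it skips a state. A long word passes through this single exit many times. Each pass shifts its run further from the run of the reference.

**Example 2 (New feature).** To model the addition of $j$ states, pad $A_0$ with $j$ unreachable states. Specifying them takes at most $j(k+1)$ edits, plus one for each old transition redirected into them.

**Connections to Latent Hierarchies.** As in Chua et al. (2021), the possible tasks share their dynamics outside a small set of exits. Their learner observes states, so it can confirm an exit by comparing transition estimates. Ours cannot. We borrow their notion of exits, but none of our proofs relies on their results.

**Query Model.** A *membership query* on $w$ returns $L(w)$. An *equivalence query* proposes an automaton $H$. If $H$ recognizes the target language, the learner has succeeded. Otherwise, the teacher returns any word on which $H$ is wrong. The target is fixed in advance, while counterexamples may depend on the entire history. We count both kinds of query at unit cost.

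## 5 Query Complexity Analysis

In this section, we regard each possible target as a task from which the learner can borrow. There are at most $(2kn^2)^K$ such tasks.

### 5.1 Defining a Notion of Gap

Suppose that the learner fills an observation table with imagined labels $g(w)$, borrowed from the tasks without asking the teacher. Different entries may come from different tasks, so the table need not describe any $n$-state automaton. Chua et al. (2021) detect wrong borrowing through an imagined value that is too large. We detect it through an imagined number of states that is too large.

**Lemma 1 (A size gap exposes a wrong label).** Let $B$ consist of $2n$ words. Suppose that each pair $u\ne u'$ in $B$ comes with a word $v$ such that $g(uv)\ne g(u'v)$. For a uniformly random pair, $g$ and $L$ disagree on $uv$ or $u'v$ with probability at least $1/(2n-1)$.

Thus a table with quadratically many entries can be refuted with linearly many queries.

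### 5.2 Algorithm Outline

The learner keeps the tasks that it has not yet ruled out and works in phases. Each phase combines three operations, which are specified in Appendix A.1.

**Borrowing.** The learner borrows a label when all but an $n^{-1/2}$ fraction of the remaining tasks agree on it. Otherwise it asks the teacher, and the answer removes at least that fraction.

**Proposing.** The learner runs an observation-table algorithm on these labels and submits its hypotheses to the real teacher.

**Detecting.** The phase ends when a borrowed label is found to be wrong. Either a counterexample shows this directly, or the table reaches $2n$ states and Lemma 1 applies. At most an $n^{-1/2}$ fraction of the tasks then survives.

### 5.3 Query Complexity Guarantee

**Theorem 1 (Upper bound).** Suppose that the target belongs to a known family of $T$ DFAs with at most $n$ states each. Algorithm 1 learns it exactly, using hypotheses with fewer than $2n$ states and at most
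$$6n+13\,\frac{n\ln T}{\ln n}$$
queries in expectation. Its expected running time is $\mathrm{poly}(T,n,k,m)$. In particular, every $K$-revision can be learned with $O(Kn(1+\log k/\log n))$ expected queries.

**How much can a reference help?** With hypotheses of unlimited size, halving needs only $O(K\log(kn))$ queries. Once hypotheses must have polynomial size, the factor $n$ becomes necessary.

**Theorem 2 (Lower bound).** For every $C\ge1$, there are $\kappa>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $k\ge2$ and $2\le K\le n$. There exist an $n$-state reference, a distribution over its $K$-revisions, and a teacher, such that every randomized learner whose hypotheses have at most $n^C$ states succeeds within $\kappa Kn$ queries with probability at most $1/4$. The hypotheses may be nondeterministic.

By Markov's inequality, the expected number of queries is also $\Omega(Kn)$. The minimax complexity is therefore $\Theta(Kn)$ whenever $2\le K\le n$, $2\le k\le\mathrm{poly}(n)$, and the allowed hypothesis size is between $2n$ and $\mathrm{poly}(n)$. Both theorems are proved in Appendix A.

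## 6 Polynomial-Time Analysis

Algorithm 1 enumerates all revisions. Optimistic imagination avoids a similar enumeration by choosing a lender separately for each transition. We also avoid enumeration, using a polynomial number of lenders that each describe only part of the target.

### 6.1 Borrowing Dynamics in Pieces

Order words lexicographically, with every word preceding its extensions. Let $\infty$ be an extra symbol larger than all letters, and write $[x,y)=\{w\in\Sigma^*:x\le w<y\}$. The extensions of a word $t$, including $t$ itself, form the interval $[t,t\infty)$.

**Definition 2 (Charts and rules).** Let $U$ be a finite set of words. A *chart over $U$* is a triple $\chi=(t,q,[x,y))$ with $t\in U$, $q\in Q$ and $x,y\in U\cup U\infty$. It predicts the state
$$\chi(w)=\delta_0(q,v)\qquad\text{if } w=tv \text{ and } w\in[x,y),$$
and is undefined on other words. A *rule* is an ordered pair $(\chi,\chi')$ of charts. It *links* $(w,w')$ if $\chi(w)$ and $\chi'(w')$ are defined and equal.

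A chart imagines that $t$ leads to $q$, and borrows the reference dynamics from there on. We will show that if a growing tree of words uses exits $J$ times, then $3J+1$ charts describe its states throughout its growth. Hence $(3J+1)^2$ rules explain every pair of its words that reach the same state.

**Do rules suffice?** Although there are at most $K$ exits, $J$ can be much larger than $K$. The tree may contain many words that reach the source of one exit. The usual remedy is to verify that all words kept as states are pairwise inequivalent, but this can take quadratically many queries.

**Hubs.** Instead, we mark each new hypothesis state as a *hub* with probability $\eta$, and verify later states only against hubs. Each target state is then copied at most $1/\eta$ times in expectation. This gives $\mathbb E[J]\le K/\eta$ without locating any exit.

### 6.2 Algorithm Outline

The learner keeps a set of words called nodes, and a mass for each rule. Appendix B.1 gives the details.

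**Linking.** A transition is optimistically directed to an existing node whenever the rules that link the two have total mass at least one.

**Growing.** If a transition cannot be linked, its word becomes a new node. Every rule that would have linked it has its mass multiplied by $1+\eta$. The node becomes a hypothesis state only after it has been separated from all hubs.

**Detecting.** Each counterexample either separates a node from a hub or refutes a link. In the second case, all rules supporting that link are discarded.

### 6.3 Polynomial-Time Guarantee

Set
$$R=\big(4n(2kn+1)^3\big)^2,\qquad \eta=\left(\frac{98K^2\ln R}{n}\right)^{1/3}.\tag{2}$$

**Theorem 3 (Tractable revision).** Suppose that the target has at most $K$ exits and that $98K^2\ln R\le n$. Algorithm 2 learns the target exactly in expected time $\mathrm{poly}(n,k,m)$, using hypotheses with at most $2n$ states. Its expected number of queries is
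$$O\!\left(K^{2/3}\,n^{5/3}\,\log^{1/3}(kn)\,\log m\right).$$
The accepting set of the target may be arbitrary.

For every fixed $\alpha>0$ and $K\le n^{1/2-\alpha}$, this is $\tilde O(n^{2-2\alpha/3})$, compared with $\tilde O(kn^2)$ for earlier learners. The saving is in the total number of queries. Our learners may ask more equivalence queries than the at most $n$ asked by classical ones. We prove Theorem 3 in Appendix B.

## 7 Conclusion

We have shown that relearning an automaton after $K$ edits costs $\Theta(Kn)$ queries, and that a polynomial saving over learning from scratch is possible in polynomial time. Neither upper bound requires the changed transitions to be easy to reach or to distinguish. The main remaining question is whether $\tilde O(Kn)$ queries suffice in polynomial time. It would also be useful to understand the trade-off when equivalence queries cost more than membership queries.

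## References

- M. Albrecht, L. Grassi, C. Rechberger, A. Roy, T. Tiessen. MiMC: Efficient encryption and cryptographic hashing with minimal multiplicative complexity. *ASIACRYPT*, 2016.
- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- D. Angluin. Negative results for equivalence queries. *Machine Learning*, 1990.
- J. Balcázar, J. Díaz, R. Gavaldà, O. Watanabe. The query complexity of learning DFA. *New Generation Computing*, 1994.
- J.-C. Birget. Intersection and union of regular languages and state complexity. *Information Processing Letters*, 1992.
- H. Chase, J. Freitag. Bounds in query learning. *COLT*, 2020.
- K. Chua, Q. Lei, J. D. Lee. Provable hierarchy-based meta-reinforcement learning. arXiv:2110.09507, 2021.
- C. Damasceno, M. Mousavi, A. Simão. Learning to reuse: Adaptive model learning for evolving systems. *iFM*, 2019.
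- T. Ferreira, G. van Heerdt, A. Silva. Tree-based adaptive model learning. arXiv:2209.00122, 2022.
- Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- J. Goldsmith, R. Sloan, B. Szörényi, G. Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 2004.
- A. Groce, D. Peled, M. Yannakakis. Adaptive model checking. *TACAS*, 2002.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 1996.
- M. Herbster, G. Lever, M. Pontil. Online prediction on large diameter graphs. *NeurIPS*, 2008.
- L. Kruger, B. Garhewal, F. Vaandrager. Lower bounds for active automata learning. *ICGI*, 2023.
- L. Kruger, S. Junges, J. Rot. State matching and multiple references in adaptive active automata learning. arXiv:2406.19714, 2024.
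- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- O. Maler, A. Pnueli. On the learnability of infinitary regular sets. *Information and Computation*, 1995.
- R. Rivest, R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 1993.

## A Query Complexity Proofs

### A.1 Algorithm

Let $\gamma=n^{-1/2}$. The set $V$ is initially the given family and always contains the target.

Within a phase, the label $g(w)$ is computed when it is first needed and is then stored. There are two cases.

- If each of the two labels is given to $w$ by more than $\gamma|V|$ members of $V$, we call $w$ *contested*. We query it, store $g(w)=L(w)$, and delete the members of $V$ that disagree.
- Otherwise, we store the majority label of $V$ and call it *borrowed*.

For a set $E$ of suffixes, the *row* of $u$ is $(g(uv))_{v\in E}$. Counterexamples are added to the table as in Maler & Pnueli (1995).

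**Algorithm 1.** Repeat the following phase until an equivalence query succeeds.

1. Erase all stored labels. Set $B=E=\{\varepsilon\}$.
2. While $|B|<2n$ and some $ua\in B\Sigma$ has a row different from every row of $B$, add $ua$ to $B$.
3. If $|B|<2n$, propose the following automaton $H$. Its states are $B$, its initial state is $\varepsilon$, and $u$ is accepting if $g(u)=1$. The $a$-successor of $u$ is the member of $B$ with the same row as $ua$. Given a counterexample $w$, go to Step 5 if $g(w)\ne L(w)$. Otherwise, add all suffixes of $w$ to $E$ and return to Step 2.
4. If $|B|=2n$, draw a uniformly random pair $u\ne u'$ from $B$, and choose $v\in E$ with $g(uv)\ne g(u'v)$. Query $uv$ and $u'v$. Repeat until a queried word $w$ has $g(w)\ne L(w)$.
5. Delete from $V$ every automaton that disagrees with $L$ on $w$.

The rows of $B$ are always distinct, so Steps 3 and 4 are well defined.

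### A.2 Proving the Upper Bound

We first bound the costs of Steps 4 and 3.

*Proof of Lemma 1.* Let $b_q$ be the number of words in $B$ that reach the target state $q$. The number of pairs that reach a common state is
$$\sum_q\binom{b_q}{2}\ge\sum_q(b_q-1)\ge n.$$
There are $n(2n-1)$ pairs in total. A pair that reaches a common state has $L(uv)=L(u'v)$, so one of its two imagined labels is wrong. ∎

**Lemma 2.** Each phase contains at most $2n-1$ equivalence queries.

*Proof.* It suffices to show that $B$ grows whenever Step 3 returns to Step 2. Suppose that it does not. Then each $ua\in B\Sigma$ still has the row of a member of $B$. This member is its successor in $H$, since no other member agrees with $ua$ on the old suffixes.

Write $w=a_1\cdots a_l$, and let $u_i$ be the state of $H$ after $i$ letters. Every suffix of $w$ now lies in $E$, so
$$g(u_i\,a_{i+1}\cdots a_l)=g(u_{i+1}\,a_{i+2}\cdots a_l)\qquad\text{for }0\le i<l.$$
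Hence $g(w)=g(u_l)$, which is the label that $H$ gives to $w$. But $g(w)=L(w)$ and $w$ is a counterexample, a contradiction. ∎

*Proof of Theorem 1.* Each contested query multiplies $|V|$ by at most $1-\gamma$. Since $V$ is never empty, there are at most $\sqrt n\ln T$ contested queries in the entire run.

By Lemmas 1 and 2, the other queries of a phase number at most $(2n-1)+2(2n-1)<6n$ in expectation, conditioned on the earlier phases.

The label exposed in Step 5 is wrong, so it was borrowed. When it was stored, at most a $\gamma$ fraction of $V$ gave the correct label. The phase therefore multiplies $|V|$ by at most $\gamma$, and there are at most $1+2\ln T/\ln n$ phases. Using $\ln n\le\sqrt n$, the expected total is at most
$$6n\left(1+\frac{2\ln T}{\ln n}\right)+\sqrt n\ln T\le 6n+13\,\frac{n\ln T}{\ln n}.$$

Each table has $O(kn)$ rows and $O(nm)$ columns, which gives the running time. Finally, a $K$-revision is specified by $K$ choices, each of which is a redirection, a label flip, or no change. Thus $T\le(kn^2+n+1)^K\le(2kn^2)^K$. ∎

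### A.3 Proving the Lower Bound

#### A.3.1 The Hard Family

Let $d=\lceil C\rceil+1$ and $\Delta=3^{d-1}$. For large $n$, the prime number theorem for arithmetic progressions gives a prime $p\equiv2\pmod 3$ with $n/(8d)\le p\le n/(4d)$. We take $n_0$ large enough that $p^d>n^C$ and $p\ge8e^3\Delta$. Since $3\nmid p-1$, cubing permutes $\mathbb F_p$.

Let $N=\min(\lfloor K/2\rfloor,p-1)$, so that $N\ge K/(16d)$. A *wiring* is an injection $\sigma:\{0,\dots,N\}\to\mathbb F_p$ with $\sigma(0)=0$. It defines an automaton $A_\sigma$ as follows.

**States.** The states are the pairs $(j,z)$ with $0\le j\le2d$ and $z\in\mathbb F_p$, together with a rejecting sink. There are at most $4dp\le n$ of them, and we pad to $n$ with unreachable states. The initial state is $(0,0)$, and the only accepting state is $(2d,0)$.

**Shared transitions.** Fix two letters $\mathtt a$ and $\mathtt b$. The letter $\mathtt a$ sends $(j,z)$ to $(j,z+1)$. The letter $\mathtt b$ sends $(j,z)$ to $(j+1,z^3)$ for $1\le j\le d-1$, and to $(j+1,z^{1/3})$ for $d\le j\le2d-2$.

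**Wired transitions.** For $0\le i\le N$, the letter $\mathtt b$ sends $(0,i)$ to $(1,\sigma(i))$ and sends $(2d-1,\sigma(i))$ to $(2d,i)$.

All other transitions lead to the sink. The reference has only the two wired transitions for $i=0$. Thus $A_\sigma$ has $2N\le K$ exits. We draw the target by choosing a uniformly random wiring.

For $x\in\mathbb F_p^d$, define $P_1(z)=z+x_1$ and $P_{j+1}(z)=P_j(z)^3+x_{j+1}$. Let $f_x=P_d$, which is a permutation of $\mathbb F_p$.

**Lemma 3.** If $x\ne y$, then $f_x$ and $f_y$ agree on at most $\Delta$ points.

*Proof.* Both polynomials have degree $\Delta$, so it suffices to show that they are distinct. Let $P_j$ and $P'_j$ be the monic polynomials defined by $x$ and $y$. If $P_{j+1}=P'_{j+1}$, then
$$(P_j-P'_j)\,(P_j^2+P_jP'_j+P_j'^2)=y_{j+1}-x_{j+1}.$$
The second factor has positive degree, because its leading coefficient is $3\ne0$. Hence $P_j=P'_j$ and $x_{j+1}=y_{j+1}$. By downward induction, $P_d=P'_d$ implies $x=y$. ∎

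#### A.3.2 Reducing Queries to Tests

A *test* is an equation
$$f_x(\sigma(i))=f_y(\sigma(j)),\qquad i,j\in\{0,\dots,N\},\quad x,y\in\mathbb F_p^d.$$
It *passes* if the equation holds. Below, exponents of $\mathtt a$ are read modulo $p$.

**Membership queries.** A word is rejected under every wiring unless it has the form
$$\mathtt a^{i}\,\mathtt b\,\mathtt a^{t_1}\,\mathtt b\cdots\mathtt b\,\mathtt a^{t_{2d-1}}\,\mathtt b\,\mathtt a^{-j},\qquad i,j\in\{0,\dots,N\}.$$
Such a word is accepted exactly when the test with $x=(t_1,\dots,t_d)$ and $y=(-t_{2d-1},\dots,-t_{d+1},0)$ passes.

**Equivalence queries.** For $1\le i\le N$, define
$$u_{i,x}=\mathtt a^{i}\,\mathtt b\,\mathtt a^{x_1}\,\mathtt b\cdots\mathtt b\,\mathtt a^{x_d},\qquad v_{i,y}=\mathtt a^{-y_d}\,\mathtt b\cdots\mathtt b\,\mathtt a^{-y_1}\,\mathtt b\,\mathtt a^{-i}.$$
The target accepts $u_{i,x}v_{i,y}$ exactly when $f_x(\sigma(i))=f_y(\sigma(i))$. In particular, it accepts $u_{i,x}v_{i,x}$ under every wiring. If the hypothesis $H$ rejects such a word, the teacher returns the first one, without consulting $\sigma$.

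Otherwise, fix $i$ and choose an accepting run of $H$ on each word $u_{i,x}v_{i,x}$. Since $H$ has fewer than $p^d$ states, two of these runs, for some $x\ne y$, are in the same state after their respective prefixes. Thus $H$ accepts $w_i=u_{i,x}v_{i,y}$. The choice of $w_i$ depends only on $H$ and $i$.

The teacher performs the tests for $w_1,\dots,w_N$ in order and returns the first word whose test fails. If all of them pass, it gives any truthful answer.

#### A.3.3 Proof of Theorem 2

Fix the learner's random bits. For the analysis, we maintain a set of *revealed* indices, initially $\{0\}$. A test is *trivial* if both of its indices are revealed, or if $i=j$ and $x=y$. Its outcome is then determined by the revealed values of $\sigma$. A nontrivial test that passes is a *hit*, and its indices become revealed.

Suppose that the learner succeeds within $b$ queries. During the successful query, all $N$ tests pass, so every index ends up revealed. A hit reveals at most two indices, so there are at least $h=\lceil N/2\rceil$ hits. Each query involves at most one failed test. The first $h$ hits therefore occur among the first $b+h$ nontrivial tests.

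Fix a set $S\subseteq\{1,\dots,b+h\}$ of size $h$. Consider the following simulation, which makes sense for any function $\sigma$ with $\sigma(0)=0$.

- Trivial tests are evaluated from the revealed values.
- A nontrivial test whose position is outside $S$ is declared to fail, without consulting $\sigma$.
- A nontrivial test whose position is in $S$ is declared to pass, and its indices are revealed.

The simulation stops after the last position in $S$, or earlier if it cannot continue. Let $\mathcal E_S$ be the event that it reaches all positions in $S$ and that those $h$ tests really pass. If the first $h$ hits of the real interaction have positions $S$, then the simulation reproduces that interaction and $\mathcal E_S$ holds.

First let $\sigma(1),\dots,\sigma(N)$ be independent and uniform. The simulation depends only on revealed values, so the unrevealed values remain independent and uniform. A nontrivial test with $i\ne j$ then passes with conditional probability $1/p$, because $f_x$ and $f_y$ are permutations. One with $i=j$ passes with conditional probability at most $\Delta/p$, by Lemma 3. Hence $\Pr[\mathcal E_S]\le(\Delta/p)^h$.

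These independent values form a wiring with probability
$$\prod_{i=1}^N\Big(1-\frac ip\Big)\ge\prod_{i=1}^N\Big(1-\frac i{N+1}\Big)=\frac{N!}{(N+1)^N}\ge e^{-N}\ge e^{-2h}.$$
Conditioning on this event gives a uniformly random wiring. By a union bound over $S$, the learner succeeds with probability at most
$$e^{2h}\binom{b+h}{h}\Big(\frac\Delta p\Big)^h\le\left(\frac{e^3\Delta(b+h)}{hp}\right)^h.$$
Recall that $p\ge8e^3\Delta$. If $b\le hp/(8e^3\Delta)$, the right-hand side is at most $4^{-h}\le1/4$. Since $hp\ge Kn/(256d^2)$, we may take $\kappa=1/(2048e^3d^2\Delta)$. Averaging over the learner's random bits completes the proof. ∎

## B Polynomial-Time Proofs

### B.1 Algorithm

The learner maintains the following objects.

- A set $Y$ of *nodes*. Each node is *pending* or *open*, and some open nodes are *hubs*.
- The set $U=\{\varepsilon\}\cup\{ua:u\text{ open},\ a\in\Sigma\}$.
- A mass for each rule over $U$. The mass is set to $1/R$ when the rule first becomes available.
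- A record of which nodes have been *separated* from which hubs.

Let $\mathrm{supp}(w,y)$ be the total mass of the rules that link $(w,y)$.

**Algorithm 2.** An *attempt* starts with $Y=\{\varepsilon\}$, with $\varepsilon$ pending, and with no hubs. It repeatedly performs the first applicable operation below.

1. **Open.** Suppose that a pending node $y$ has been separated from every current hub. Mark it open and query $L(y)$. Using a fresh coin, make it a hub with probability $\eta$.

2. **Insert.** Suppose that some $w\in U\setminus Y$ has $\mathrm{supp}(w,y)<1$ for all $y\in Y$. *Promote* every rule that links $(w,y)$ for some $y\in Y$, by multiplying its mass once by $1+\eta$. Add $w$ to $Y$ as a pending node. If now $|Y|>2n$, discard everything and start a new attempt.

3. **Propose.** For $w\in Y$, let $\ell(w)=w$. For $w\in U\setminus Y$, choose $\ell(w)\in Y$ with $\mathrm{supp}(w,\ell(w))\ge1$. For an open node $y$, let $r(y)=y$. For a pending node $y$, let $r(y)$ be a hub from which it has not been separated.

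   Propose the automaton whose states are the open nodes, with initial state $\varepsilon$, labels $L(u)$, and transitions $u\xrightarrow{a}r(\ell(ua))$. Given a counterexample, use Lemma 4 to obtain one of two outcomes.

   - (a) A word $w\in U\setminus Y$ with $\mathrm{st}(w)\ne\mathrm{st}(\ell(w))$. Set to zero the mass of every rule that links $(w,\ell(w))$.
   - (b) A pending node $y$ with $\mathrm{st}(y)\ne\mathrm{st}(r(y))$. Record that $y$ is separated from $r(y)$.

We always have $Y\subseteq U$, so $U$ is prefix-closed. At most $2n$ nodes are opened in an attempt, so $|U|\le2kn+1$. There are at most $|U|\cdot n\cdot(2|U|)^2$ charts, and hence at most $R$ rules.

### B.2 Analyzing One Attempt

Our goal is the following guarantee.

**Proposition 1.** Under the assumptions of Theorem 3, and conditioned on all earlier attempts:

- (a) an attempt makes at most $2+6\eta n^2$ equivalence queries in expectation, and
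- (b) it ends with a successful equivalence query with probability at least $1/2$.

We first check that every counterexample yields one of the two required outcomes.

**Lemma 4.** Given a counterexample, outcome (a) or (b) can be found with at most $\lceil\log_2m\rceil+1$ membership queries.

*Proof.* Let the counterexample be $a_1\cdots a_l$, and let $u_i$ be the hypothesis state after $i$ letters. Put $\beta_i=L(u_ia_{i+1}\cdots a_l)$. Then $\beta_0$ is the true label of the counterexample and $\beta_l$ is its label under the hypothesis. Both are known, and they differ. Binary search therefore finds $i$ with $\beta_i\ne\beta_{i+1}$.

Set $w=u_ia_{i+1}$, $y=\ell(w)$ and $v=a_{i+2}\cdots a_l$. We have $L(wv)\ne L(r(y)v)$. Query $yv$. If $L(yv)\ne L(wv)$, then $w\ne y$, so $w\notin Y$, and (1) gives outcome (a). Otherwise $L(yv)\ne L(r(y)v)$, so $y$ is pending, and (1) gives outcome (b). ∎

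Call a word of $U$ a *jump* if it is $\varepsilon$, or if it has the form $ua$ with $(\mathrm{st}(u),a)\in X$. Let $J$ be the number of jumps other than $\varepsilon$ that appear during the attempt. The hubs keep this number small.

**Lemma 5.** $\mathbb E[J]\le K/\eta$.

*Proof.* Let $Z_q$ be the number of nodes $u$ with $\mathrm{st}(u)=q$ that are opened. Once one of them becomes a hub, no further node in state $q$ can be opened, because it can never be separated from that hub. Each opening uses a fresh coin. Hence $\Pr[Z_q>j]\le(1-\eta)^j$ for all $j\ge0$, and $\mathbb E[Z_q]\le1/\eta$. The claim follows from $J=\sum_{(q,a)\in X}Z_q$. ∎

Next, we show that few charts are needed, even though $U$ grows adaptively. A chart is *correct* at a given time if $\chi(w)=\mathrm{st}(w)$ for every word $w$ in the current set $U$ on which $\chi$ is defined.

**Lemma 6.** There is a set $\mathcal C$ of at most $3J+1$ charts with the following property. At every time, every $w\in U$ lies in the domain of a member of $\mathcal C$ that is available and correct at that time.

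*Proof.* We maintain a partition of $\Sigma^*$ into intervals, called *cells*, each with an *origin*. We keep two invariants.

- Every endpoint of a cell has the form $s$ or $s\infty$ for a jump $s$.
- The origin of a cell is the longest jump that is a prefix of $w$, for every word $w$ in the cell.

Initially there is one cell, $[\varepsilon,\infty)$, with origin $\varepsilon$.

When a node is opened, we process its new jumps one at a time. Let $t$ be one of them, and let $[x,y)$ be the cell that contains it. No other word of $U$ extends $t$, since $U$ was prefix-closed and the other new words are siblings of $t$. Thus no existing endpoint lies strictly between $t$ and $t\infty$, and $[t,t\infty)\subseteq[x,y)$. Replace $[x,y)$ by
$$[x,t),\qquad[t,t\infty),\qquad[t\infty,y).$$
The middle cell receives origin $t$, and the other two keep the old origin. Both invariants are preserved. At most $3J+1$ cells are ever created.

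For each cell $I$ ever created, with origin $t$, put the chart $(t,\mathrm{st}(t),I)$ in $\mathcal C$. This chart is available from the time the cell is created. Suppose that $I$ is a current cell and $w\in U\cap I$, and write $w=tv$. All prefixes of $w$ lie in $U$, and none that is longer than $t$ is a jump. The run on $v$ from $\mathrm{st}(t)$ therefore uses no exit, so $\mathrm{st}(w)=\delta_0(\mathrm{st}(t),v)$. The charts of the current cells are thus correct, and their domains cover $U$. ∎

Call the insertion of $w$ *redundant* if some existing node $y$ has $\mathrm{st}(y)=\mathrm{st}(w)$.

**Lemma 7.** There are at most $2(3J+1)^2\ln R/\eta$ redundant insertions.

*Proof.* Consider a redundant insertion of $w$, and let $y$ be as above. By Lemma 6, there are currently correct charts $\chi,\chi'\in\mathcal C$ defined on $w$ and $y$, respectively. The rule $(\chi,\chi')$ links $(w,y)$, so it is promoted. We charge the insertion to this rule.

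The mass of this rule has not been set to zero. Otherwise, it would link two words that reach different target states and that were in $U$ at an earlier time. These words are still in $U$, which contradicts the correctness of $\chi$ and $\chi'$.

Immediately before any promotion, the mass of the promoted rule is less than one, since it contributes to a support that is less than one. Suppose that a rule is promoted for the $j$-th time and its mass has never been set to zero. Then $(1+\eta)^{j-1}<R$. Since $\eta\le1$ and $\ln R\ge2$,
$$j<1+\frac{\ln R}{\eta\ln2}\le\frac{2\ln R}{\eta}.$$
This bounds the number of charges to each of the at most $(3J+1)^2$ rules in $\mathcal C\times\mathcal C$. ∎

*Proof of Proposition 1.* (a) The initial masses of all rules sum to at most one. An insertion made when $|Y|=j$ adds mass at most
$$\eta\sum_{y\in Y}\mathrm{supp}(w,y)<\eta j.$$
Only insertions with $j<2n$ can precede an equivalence query, and together they add at most $2\eta n^2$. Each outcome (a) removes mass at least one. There are therefore at most $1+2\eta n^2$ such outcomes.

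Each outcome (b) records a new pair consisting of a node and a hub. There are at most $2n$ nodes at any proposal, and the expected number of hubs is at most $2\eta n$. The expected number of these outcomes is therefore at most $4\eta n^2$. Adding one for a successful query proves the bound. The same counts show that every attempt is finite.

(b) By Lemma 5 and Markov's inequality, $J\le2K/\eta$ with probability at least $1/2$. On this event, $3J+1\le7K/\eta$. By Lemma 7 and (2), the number of redundant insertions is then at most
$$\frac{98K^2\ln R}{\eta^3}=n.$$
The remaining nodes, including $\varepsilon$, reach distinct target states, so there are at most $n$ of them. Hence $|Y|$ never exceeds $2n$, and the attempt is not abandoned. Being finite, it ends with a successful query. ∎

### B.3 Proof of Theorem 3

By Proposition 1(b), the $j$-th attempt takes place with probability at most $2^{-(j-1)}$. An attempt asks at most $2n$ membership queries for the labels of open nodes. By Lemma 4, it asks at most $\lceil\log_2m\rceil+1$ further membership queries per equivalence query. Proposition 1(a) thus bounds the expected total number of queries by
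$$2\Big[2n+(2+6\eta n^2)(\lceil\log_2m\rceil+2)\Big].$$
Since $\ln R=O(\log(kn))$, this is $O\big(K^{2/3}n^{5/3}\log^{1/3}(kn)\log m\big)$.

The algorithm stops only when the teacher accepts a hypothesis, and every hypothesis has at most $2n$ states. There are at most $R=O(k^6n^8)$ rules, and every word of $U$ has length at most $2n$. Each operation therefore takes time polynomial in $n$, $k$ and $m$, and an attempt performs $O(n^2)$ operations. ∎
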